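# ON LOCAL AND GLOBAL MINIMA IN THE SIZING OF TRUSSES WITH A NONLINEAR MATERIAL

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Svanberg proved that, in linear elasticity, "symmetric" and "global" displacement constraints give convex minimum weight problems. We determine how much of this survives when Hooke's law is abandoned. We treat trusses under small displacements, without stress or strain limits, whose bars all obey one odd, continuous, nondecreasing stress-strain law.

The answer is a single number $\theta\in[0,1]$, computed from the law. It equals 1 exactly for power laws. For a bilinear law with hardening ratio $h$ it equals $1-(1-\sqrt h)^2/4$. We prove the following.

i) If $\theta>0$, then for both kinds of constraint a convex set lies between the designs feasible for the given loads and the designs feasible for $\theta$ times those loads.

ii) If $\theta<1$, then no larger factor will do, even for a plane 4-bar truss and even if "convex" is weakened to "connected". Such a truss can have a local minimum arbitrarily heavier than the global one.

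iii) If $\theta<1$, then for plane trusses with one symmetric constraint it is strongly NP-hard to approximate the largest admissible load within any constant factor better than $\theta$. With linked variables and no upper bounds, the same holds for the minimum weight and the factor $1/\theta$.

## 1. Introduction

In ref [1] a displacement constraint is called symmetric if it bounds the displacement $p^Tu$ along the applied load $p$. It is called global if it bounds the norm of the displacement under every unit load. Theorems 4.2 and 5.2 of that paper show that both are convex in the element sizes, and its conclusions ask for further convex cases.

A natural place to look is among nonlinear materials. Design for potential energy remains convex, see ref [3]. For a power law the energies are proportional to $p^Tu$, see ref [2], so symmetric constraints remain convex too. For other materials a bound on energy is no longer a bound on displacement. We know of no earlier result on how nonconvex the displacement-constrained problem then becomes.

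The closest earlier work concerns networks. The nonconvexity found below comes from Braess's paradox, whose mechanical form appears in ref [4]. Ref [5] shows that a common power law excludes the paradox in networks of conductors, and gives a converse. Our positive result adapts the variational inequality method for the price of anarchy, refs [6] and [7]. For traffic network design with affine delays, the resulting factor 4/3 is optimal unless P = NP, see refs [8]–[10]. Our main contribution is the pair of lower bounds in sections 5 and 6. They are exact for each individual law, and they use only ordinary bars of that one material.

The model is as follows. Bar $k$ has length $\ell_k$, area $A_k$, volume $v_k=A_k\ell_k$, and a strain $e_k(u)$ which is linear in the displacement vector $u$. The truss is non-degenerate: only $u=0$ leaves all bars unstrained. Nodes may rest on rollers, and bars may cross or overlap without being joined.

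Each area is either fixed or a given positive multiple of one design variable $x_j$. The vector $x$ ranges over a box $X$ with positive lower bounds and possibly infinite upper bounds. The weight is $w(x)=\sum v_k$.

The stress is $\sigma(e)$, where $\sigma$ is odd, continuous, nondecreasing, and positive for $e>0$. This includes perfect plasticity, in the deformation theory without unloading. We write
$$W(e)=\int_0^e\sigma(t)\,dt,\qquad g(e)=e\,\sigma(e),\qquad U(u)=\sum v_kW(e_k(u)).$$
Then
$$g(e)\ge W(e)\ge\sigma(1)\max\{|e|-1,\,0\}.\tag{1.1}$$
Hence the strain energy $U$, which is convex and continuously differentiable, grows at least linearly in $\|u\|$.

## 2. Equilibrium and feasible sets

The displacement $u$ is an equilibrium under the load $\lambda p$ if $\nabla U(u)=\lambda p$, that is, if
$$\sum v_k\,\sigma(e_k(u))\,e_k(\tilde u)=\lambda p^T\tilde u\quad\text{for all }\tilde u.\tag{2.1}$$
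Taking $\tilde u=u$ gives
$$\sum v_k\,g(e_k(u))=\lambda p^Tu.\tag{2.2}$$
We call the $k$:th term the *work* of bar $k$. It is the force times the elongation, and it is nonnegative.

**Lemma 2.1**: Let $p\ne0$ and $\alpha\ge0$.

i) There is exactly one number $R$ such that the load $Rp$ has an equilibrium with $p^Tu=\alpha$.

ii) $R$ is nondecreasing in $\alpha$ and homogeneous of degree one in the volumes. It is continuous in $\alpha$ and the volumes, as long as the bars of positive volume form a non-degenerate truss.

iii) For $\lambda>0$, the load $\lambda p$ has an equilibrium with $p^Tu\le\alpha$ if and only if $\lambda\le R$.

Proof: Minimizing $U$ on the hyperplane $p^Tu=\alpha$ gives existence. Two equilibria $(u,\lambda)$ and $(u',\lambda')$, with strains $e_k$ and $e_k'$, satisfy
$$\sum v_k(\sigma(e_k)-\sigma(e_k'))(e_k-e_k')=(\lambda-\lambda')\,p^T(u-u').$$
Each term on the left is nonnegative, which gives monotonicity. If $p^Tu=p^Tu'$, every term vanishes. The stresses then agree, and so $\lambda=\lambda'$.

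Homogeneity is clear. By (1.1) the minimizers stay bounded when the data converge. Their limits are equilibria, so uniqueness gives continuity. Finally, $R=0$ at $\alpha=0$, so iii) follows from ii), (2.2) and the intermediate value theorem. ∎

**Definition 2.2**: Fix $\alpha>0$. We call $R(x)=R(x;p)$ the *admissible load factor*. At load level $\lambda>0$, the feasible set of the symmetric constraint is
$$\Omega(\lambda)=\{x\in X\mid R(x)\ge\lambda\}.$$
The feasible set $\Omega_G(\lambda)$ of the global constraint consists of those $x\in X$ for which every load of norm $\lambda$ has an equilibrium with $\|u\|\le\alpha$.

For Hooke's law, $\Omega(1)$ and $\Omega_G(1)$ are the sets studied in ref [1].

## 3. The material constant

**Definition 3.1**: For $r>0$ let $\mu(r)=\inf_{t>0}g(rt)/g(t)$. Then
$$\theta=\inf\{s_1\mu(r_1)+s_2\mu(r_2)\},$$
where the infimum is taken over $0<r_1<1<r_2$ and $s_1,s_2>0$ with $s_1+s_2=s_1r_1+s_2r_2=1$.

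Thus $\theta$ is the lowest height at $r=1$ of a chord of the graph of $\mu$.

**Lemma 3.2**: We have $0\le\theta\le1$, and there is a number $a\ge\theta$ such that
$$g(e)\ge a\,\sigma(t)\,e-(a-\theta)\,g(t)\quad\text{for all real }e,t.\tag{3.1}$$

Proof: Since $0\le\mu(r)\le g(r)/g(1)$, letting $r_1,r_2\to1$ gives $0\le\theta\le1$. By the definition of $\theta$,
$$\frac{\theta-\mu(r_1)}{1-r_1}\le\frac{\mu(r_2)-\theta}{r_2-1}\quad\text{whenever }r_1<1<r_2.$$
Choose $a$ between the supremum of the left side and the infimum of the right side. Then $\mu(r)\ge\theta+a(r-1)$ for all $r>0$. Since $\mu(r)\le r$ for $r<1$, letting $r\to0$ gives $a\ge\theta$.

Multiplying by $g(t)$, with $e=rt$, proves (3.1) when $et>0$. When $et\le0$, its right side is not positive. ∎

**Proposition 3.3**:

i) $\theta=1$ if and only if $\sigma$ is a power law: $\sigma(e)=ce^m$ for $e>0$, with $c,m>0$.

ii) If $\sigma(e)/e$ is nonincreasing for $e>0$, then $\theta\ge3/4$.

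iii) For the bilinear law $\sigma(e)=\min\{e,\,1-h+he\}$, $e\ge0$, with $0\le h<1$, we have $\theta=1-(1-\sqrt h)^2/4$.

iv) For $\sigma(e)=\sinh e$ we have $\theta=0$.

Proof: i) For a power law, $\mu(r)=r^{m+1}$ is convex, so $\theta=1$. Conversely, suppose that $\theta=1$, and put $G(s)=\log g(\exp s)$. By (3.1),
$$G(s+\tau)-G(s)\ge\log(1+a(\exp\tau-1))=a\tau+O(\tau^2),$$
uniformly in $s$, for small $\tau$ of either sign. Exchanging the two points gives the opposite inequality up to $O(\tau^2)$. Hence $G'=a$, and $\sigma(e)=ce^{a-1}$. Continuity at 0 forces $a>1$.

ii) Here $\mu(r)\ge\min\{r^2,r\}\ge r-1/4$.

iii) We have $\sigma(rt)\ge\sigma(r)\sigma(t)$. If $r\le1$ or $t\le1$, this follows from concavity. Otherwise the difference is $h(1-h)(r-1)(t-1)$. Equality holds at $t=1$, so
$$\mu(r)=g(r)=\min\{r^2,\,(1-h)r+hr^2\}.$$
Let $a=1+\sqrt h$. For $h>0$, the line $ar-a^2/4$ touches the two parabolas at $r_1=(1+\sqrt h)/2$ and $r_2=(1+1/\sqrt h)/2$. Thus $\theta=a-a^2/4$, which is the stated value. For $h=0$, take $r_1=1/2$, let $r_2\to\infty$, and use ii).

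iv) Here $\mu(r)=0$ for $r<1$. Fix $r_2$ and let $r_1\to1$. ∎

## 4. Convex approximation of displacement constraints

Let $\hat g$ be the largest convex function below $g$, and define
$$\hat R(x)=\hat R(x;p)=\frac1\alpha\inf_{p^Tu=\alpha}\ \sum v_k(x)\,\hat g(e_k(u)).$$

**Theorem 4.1**: The function $\hat R$ is concave, and $\theta R\le\hat R\le R$. If $\theta>0$, there is a convex set between $\Omega(1)$ and $\Omega(\theta)$, and another between $\Omega_G(1)$ and $\Omega_G(\theta)$.

Proof: $\hat R$ is an infimum of affine functions of $x$, and is therefore concave. Let $t_k$ be the strains in an equilibrium with $p^Tu=\alpha$. Inserting this equilibrium in the definition and using (2.2) gives $\hat R\le R$.

The right side of (3.1) is affine in $e$, so it also bounds $\hat g$ from below. For any $u$ with $p^Tu=\alpha$, (2.1) and (2.2) then give
$$\sum v_k\hat g(e_k(u))\ge a\sum v_k\sigma(t_k)e_k(u)-(a-\theta)\sum v_kg(t_k)=\theta R\alpha.$$
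Thus $\hat R\ge\theta R$, and the first convex set is $\{x\in X\mid\hat R(x)\ge\theta\}$.

The second is the set of $x\in X$ with $\hat R(x;p)\ge\theta$ for all unit vectors $p$. It contains $\Omega_G(1)$, because $p^Tu\le\|u\|$. Now let $x$ belong to it, and let $\|p\|=1$. Since $R(x;p)\ge\theta$, the load $\theta p$ has an equilibrium with $p^Tu\le\alpha$. Suppose that $\|u\|=s\alpha$ with $s>1$, and put $q=u/\|u\|$. As $\hat g$ is convex and $\hat g(0)=0$,
$$\theta\alpha\ge\sum v_kg(e_k(u))\ge s\sum v_k\hat g(e_k(u/s))\ge s\alpha\hat R(x;q)\ge s\alpha\theta.$$
This is a contradiction, so $x\in\Omega_G(\theta)$. ∎

**Corollary 4.2**: Let $\theta>0$.

i) A design which maximizes $\hat R$ under a weight budget has at least $\theta$ times the largest admissible load factor under that budget.

ii) Suppose that there are no fixed bars and no upper bounds. A design which minimizes $w$ subject to $\hat R\ge1$ lies in $\Omega(1)$, and has at most $1/\theta$ times the minimum weight.

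Proof: Part i) is immediate. For ii), note that $x\in\Omega(1)$ implies $x/\theta\in X$ and $\hat R(x/\theta)\ge1$. ∎

Both problems are convex. With $g^*$ the conjugate of $g$, Fenchel duality gives
$$\alpha\hat R=\max_{\lambda,s}\Big\{\lambda\alpha-\sum v_kg^*(s_k/v_k)\ \Big|\ \sum s_ke_k(\tilde u)=\lambda p^T\tilde u\text{ for all }\tilde u\Big\}.$$
For a bilinear law with $h>0$,
$$g^*(s)=\max\{s^2/4,\ (|s|-1+h)_+^2/(4h)\}.$$
For $h=0$ it is $s^2/4$, restricted to $|s|\le1$. For rational $h$ the two problems are therefore second-order cone programs, solvable to any fixed relative accuracy in polynomial time, see ref [14].

## 5. A nonconvex 4-bar problem

We now show that the factor $\theta$ in theorem 4.1 cannot be improved for any material.

**Theorem 5.1**: Let $\theta<\kappa<1$ and $\Lambda>1$. There is a plane truss with one free node, four bars linked two by two, and a compact box $X$, such that:

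i) $\Omega(1)$ meets two different connected components of $\Omega(\kappa)$;

ii) the weight has a local minimum on $\Omega(1)$ which exceeds $\Lambda$ times the global minimum.

The same holds with $\Omega_G$ in place of $\Omega$.

By i), no change of design variables by a homeomorphism can improve theorem 4.1 either.

Let the free node have horizontal displacement $\beta$ and vertical displacement $y$. Take $p=(0,1)^T$ and $\alpha=1$. A bar from the node to a support at the relative position $-(b,c)/(b^2+c^2)$ has strain $b\beta+cy$. Thus every nonzero linear form is the strain of some bar. We first construct two of the bars.

**Lemma 5.2**: Let $\theta<\kappa<1$. There is a non-degenerate 2-bar truss, with rational coordinates and areas, whose energy $V(\beta,y)$ satisfies
$$V_y(0,1)<\kappa,\qquad V_\beta(\beta^*,1)=0,\qquad\lambda^*:=V_y(\beta^*,1)>1$$
for some $\beta^*>0$. Moreover, $B:=-V_\beta(0,1)>0$. (Subscripts on $V$ denote partial derivatives.)

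We call this truss a *cell*. Preventing its node from moving sideways lowers its admissible load factor from above 1 to below $\kappa$.

Proof: Choose $r_k,s_k$ as in definition 3.1, and $t_k>0$, such that
$$\sum s_k\,g(r_kt_k)/g(t_k)<\kappa.$$
By continuity we may take $r_k$ and $t_k$ rational. Give bar $k$ the volume $s_k/g(t_k)$ and the strain $t_k((1-r_k)\beta+r_ky)$. The two strains are independent, since $r_1\ne r_2$.

The displayed sum equals $V_y(0,1)$. At $(\beta,y)=(1,1)$ the strains are $t_k$, so
$$V_\beta=\sum s_k(1-r_k)=0,\qquad V_y=\sum s_kr_k=1.$$
Hence $R=1$. Scale the areas up slightly and then perturb them to rational values. By lemma 2.1 we obtain $\lambda^*=R>1$, while still $V_y(0,1)<\kappa$.

By the uniqueness of $R$, the point $(0,1)$ is not an equilibrium under a vertical load. Thus $V_\beta(0,1)\ne0$ and $\beta^*\ne0$. After a reflection, $\beta^*>0$. Since $V_\beta$ is nondecreasing in $\beta$, it follows that $B>0$. ∎

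For example, take perfect plasticity ($h=0$), the strains $(\beta+y)/2$ and $3y-2\beta$, and the volumes $4/5$ and $1/5$. The admissible load factor is 1 when the node is free, and $4/5$ when it is held at $\beta=0$.

Proof of theorem 5.1: Take a cell, of weight $w_0$, and multiply its areas by $x_1$. Choose $\eta>0$ with $V_y(0,1)+\eta B<\kappa$, and let $L\ge2/\eta$. Add two bars with strains $L\beta$ and $L(\beta+\eta y)$, each of volume $x_2/L$. Then $w=w_0x_1+2x_2/L$.

At $y=1$, put $f_3=x_2\sigma(L\beta)$ and $f_4=x_2\sigma(L(\beta+\eta))$. The equilibrium equations are
$$x_1V_\beta(\beta,1)+f_3+f_4=0,\qquad R=x_1V_y(\beta,1)+\eta f_4.\tag{5.1}$$
We single out three values of $x_2$.

- Let $\zeta_1=B/\sigma(L\eta)$. On the ray $x_2=\zeta_1x_1$, the first equation is solved by $\beta=0$. There $R=x_1(V_y(0,1)+\eta B)$, which is less than $\kappa$ if $x_1\le1$.
- As $x_2\to0$, $R(1,x_2)\to\lambda^*>1$. Choose $0<\zeta_0<\zeta_1$ with $R(1,\zeta_0)>1$.
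- One of $|\beta|$ and $|\beta+\eta|$ is at least $\eta/2$. By (2.2), $R>(x_2/L)\,g(L\eta/2)\ge x_2\eta\sigma(1)/2$. Put $\zeta_2=2/(\eta\sigma(1))$. Then $R>1$ whenever $x_2\ge\zeta_2$. In particular $\zeta_2>\zeta_1$.

Let $X=[\varepsilon,1]\times[\zeta_0,\zeta_2]$, with $0<\varepsilon<1$. The designs $x'=(1,\zeta_0)$ and $x''=(\varepsilon,\zeta_2)$ have $R>1$. They lie on opposite sides of the ray, and the ray misses $\Omega(\kappa)$. This proves i).

The part of $\Omega(1)$ below the ray is nonempty, compact and relatively open. Its lightest point is therefore a local minimum. We bound the weight of that point from below.

When $x_2<\zeta_1x_1$, the left side of the first equation in (5.1) is negative for $\beta\le0$. Hence $\beta>0$ and $f_3,f_4>0$. That equation then gives $\beta<\beta^*$ and $f_4\le x_1B$. Consequently
$$R\le x_1R_0,\qquad R_0=\max_{0\le\beta\le\beta^*}V_y(\beta,1)+\eta B.$$
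The local minimum thus weighs at least $w_0/R_0$, a number independent of $L$ and $\varepsilon$. On the other hand, $w(x'')=w_0\varepsilon+2\zeta_2/L$ is as small as we please. This proves ii).

For the global constraint, keep the volumes and the strains as functions of $(\beta,y)$, but move the supports so that the true displacement is $u=(\nu\beta,y)$, with $\nu>0$. This changes neither $R$ nor $w$. We have $\Omega_G(\lambda)\subset\Omega(\lambda)$, and $\Omega_G(1)$ is closed. It therefore suffices to show that $x',x''\in\Omega_G(1)$ for small $\nu$.

Fix one of these designs, so that $R>1$. Since $U$ is convex and even, $U\ge R|y|-\text{const}$. Combining this with (1.1) gives
$$U-|y|\ge c\,\|(\beta,y)\|-\text{const},\qquad c>0.$$
A unit load $(p_1,p_2)$ does the work $\nu p_1\beta+p_2y$. For small $\nu$ the potential energy therefore has minimizers, which are bounded uniformly in $\nu$ and the load. Any limit of them as $\nu\to0$ is an equilibrium under a vertical load of size at most $1<R$, and so has $|y|<1$. Hence $\nu^2\beta^2+y^2<1$ for all unit loads when $\nu$ is small. ∎

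Together with proposition 3.3 and theorem 4.1, this gives:

**Corollary 5.3**: For symmetric constraints, and likewise for global ones, the following are equivalent:

i) the feasible set is convex for every truss;

ii) every local minimum of the weight is global for every truss;

iii) $\sigma$ is a power law.

## 6. Computational complexity

Theorem 5.1 leaves open whether some algorithm, not based on convexity, can beat $\theta$. We show that none can in polynomial time, unless P = NP.

**Theorem 6.1**: Fix $\sigma$ and a rational $\kappa$ with $\theta<\kappa<1$. For plane trusses with one load case and one symmetric constraint, the following problems are NP-hard.

i) To distinguish $\Omega(1)\ne\emptyset$ from $\Omega(\kappa)=\emptyset$, when $X$ is compact and every non-fixed bar has its own design variable.

ii) To approximate the minimum weight within the factor $1/\kappa$, when linking is allowed and there are no fixed bars and no upper bounds.

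This holds even when all data are fractions with polynomially bounded numerators and denominators.

The idea is to load many cells at once. Each cell remains free to move sideways only if the forces in certain other bars pass an arithmetic test. We need two lemmas.

The first rests on the PCP theorem, ref [11]: for some $\gamma_0>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses. Widening such a gap by linear combinations is a known device, see e.g. ref [12].

**Lemma 6.2**: For each $\delta>0$ there is an integer $H\ge1$ for which the following problem is NP-hard. The input is a list of pairs $(d_i,T_i)$, $i=1,\dots,M$, where
$$d_i\in\mathbb Z^n,\quad\|d_i\|_1\le H,\quad\sum d_i=0,\quad\emptyset\ne T_i\subset\mathbb Z\cap[-H,H],\quad n\le M.$$
The task is to distinguish between:

(Y) Some $\xi\in\{0,1\}^n$ has $d_i^T\xi\in T_i$ for all $i$.

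(N) For every $\xi\in\mathbb R^n$, at most $\delta M$ indices $i$ have $\operatorname{dist}(d_i^T\xi,T_i)<1/4$.

Proof: Choose integers $K$ and $J$ with $(1-\gamma_0)^K\le\delta/2$ and $7^K/J\le\delta/2$. Consider a $K$-tuple of clauses, in which the variables $\xi_{j_1},\dots,\xi_{j_{3K}}$ occur. Let $Z\subset\{0,1\}^{3K}$ be the set of the $7^K$ patterns of values which satisfy all these clauses, repeated occurrences being treated as separate variables.

For every such tuple and every $c\in\{1,\dots,J\}^{3K}$, list the pair given by
$$d^T\xi=\sum_l c_l\,\xi_{j_l},\qquad T=\{c^Tz\mid z\in Z\},$$
and also the pair $(-d,-T)$. Take $H=3KJ$, and repeat the list if necessary to get $n\le M$. A satisfiable formula gives (Y).

In the other case, round $\xi\in\mathbb R^n$ to a nearest 0-1 vector. All but a fraction $\delta/2$ of the tuples contain a clause which this vector violates. For such a tuple and any $z\in Z$, some $l$ has $|\xi_{j_l}-z_l|\ge1/2$. With the other coefficients fixed, at most one value of $c_l$ then gives $|d^T\xi-c^Tz|<1/4$. Summing over $z$, at most a fraction $7^K/J$ of the pairs from this tuple have $\operatorname{dist}(d^T\xi,T)<1/4$. This gives (N). ∎

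The second lemma builds levers from bars. General synthesis results of this kind are found in ref [13], but we need polynomial bounds. A *slider* is a node on a roller, horizontal unless otherwise stated.

**Lemma 6.3**: Let nodes at $(0,1),\dots,(0,N)$ have horizontal displacements $\omega_1,\dots,\omega_N$. Let $F_1,\dots,F_Q$ be nonzero linear forms in $\omega$ with integer coefficients. One can attach a *frame* of further nodes and bars, with integer coordinates, such that:

i) the displacements of the given nodes and the elongations $\Delta$ of the frame bars are linear coordinates for the displacements of all nodes;

ii) for each $q$, some slider has displacement $F_q(\omega)+E_q(\Delta)$, with $E_q$ linear.

One polynomial $P$ in $N$, $Q$ and the largest absolute coefficient bounds the construction time, the coordinates, the number and lengths of the bars, and the sum of the absolute values of all coefficients of all the $E_q$.

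Proof: Join each given node by a horizontal bar to a slider one unit to its right. An inextensible non-vertical bar between two sliders makes their displacements equal, so a displacement can be copied to any slider further right.

The following gate produces $s+c\omega$ from $s$ and $\omega$, for an integer $c\ne0$. In local coordinates:

- copy $s$ to a slider at $(-1,0)$, and $\omega$ to a slider at $(-1,-2)$;
- join the second slider to a vertical slider at $(0,-1)$, which then moves by $\omega$;
- join $(-1,0)$ and $(0,-1)$ to a free node at $(0,0)$, which then moves by $(s,\omega)$;
- join the free node to a slider at $(1,c)$, which then moves by $s+c\omega$.

Place the gates in successive vertical strips. Compute each $F_q$ by a chain of gates, starting with $s=0$ taken from a fixed support.

Each new bar determines exactly one new displacement component, which proves i). An elongation changes that component by at most the length of the bar times the elongation. Along a chain, such a change is multiplied by a coefficient $c$ at most once. This proves ii) and the bounds. ∎

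Proof of theorem 6.1:

*Constants.* Take the cell of lemma 5.2. Its work is $\Gamma(\beta,y)=\beta V_\beta+yV_y$, which has compact sublevel sets by (1.1). There is a $\gamma\in(0,1]$ such that
$$V_y(\beta,y)=\kappa\ \text{ and }\ |\beta|\le\gamma\quad\Longrightarrow\quad\Gamma(\beta,y)\ge(1+\gamma)\kappa.\tag{6.1}$$
Otherwise, letting $\gamma\to0$ would give a point $(0,y)$ with $V_y(0,y)=\kappa$ and $\kappa y=\Gamma(0,y)\le\kappa$. Then $y\le1$, so $V_y(0,y)\le V_y(0,1)<\kappa$, a contradiction.

Let $\Phi$ bound $|V_\beta|$ on $\{\Gamma\le2\}$. Take $H$ from lemma 6.2 with $\delta=\gamma/3$, and an integer
$$C\ge\max\{8\Phi/\kappa,\ 130H^2/\gamma\}.$$
Since $V_y(\beta^*,1)>1$, we can choose $\tau,\varepsilon>0$ with
$$V(\beta^*,1)-V(\beta^*,1-\tau)-2\varepsilon>\tau.\tag{6.2}$$
Finally choose positive rationals $A\ge\lambda^*/\sigma(1)$, $\ell\le\varepsilon/(4\lambda^*)$ and $A_{\min}\le A$, the last so small that
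$$2HA_{\min}\,\ell\,W(2CH\beta^*/\ell)\le\varepsilon.\tag{6.3}$$
All these constants depend only on $\sigma$ and $\kappa$.

*The truss.* Take an instance of lemma 6.2, omitting variables which occur in no $d_i$. For each $i$, introduce a free node with displacement $(\beta_i,y_i)$ and a slider with displacement $z_i$. Attach a frame for the forms
$$z_i+Ct\beta_i\quad(t\in T_i),\qquad\qquad-C\sum_i d_{ij}\beta_i\quad(j=1,\dots,n).$$
Give the frame bars a fixed integer area $A_F>P(M+\lambda^*)/\sigma(1)$. Shrink the whole configuration by a factor
$$\rho\le P^{-2}\min\{1,\ \varepsilon/(2\lambda^*)\}.$$
Shrinking leaves the relations in lemma 6.3 unchanged. Both $A_F$ and $1/\rho$ can be polynomially bounded integers.

Attach the two bars of a cell to each node $(\beta_i,y_i)$. Join each output slider to a support on its left by a horizontal bar of length $\ell$. The bars for the first family of forms are called *links*. Their areas are the design variables, with bounds $A_{\min}$ and $A$. The bars for the second family are called *anchors*, and have the fixed area $A$. The truss is non-degenerate.

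Let $p^Tu=\sum(y_i+z_i)$ and $\alpha=M$. Write $f_{it}$ for the link forces and $\varphi_j$ for the anchor forces. Using virtual displacements with $\Delta=0$, equilibrium under $\lambda p$ requires
$$V_y(\beta_i,y_i)=\lambda,\qquad\sum_tf_{it}=\lambda,\qquad V_\beta(\beta_i,y_i)+C\sum_tt\,f_{it}=C\,d_i^T\varphi.\tag{6.4}$$
The remaining equations determine the frame forces from $f$ and $\varphi$, through the coefficients of the $E_q$.

*Case (Y).* Put $t_i=d_i^T\xi$, so that $\sum t_i=0$. Give the links $(i,t_i)$ the area $A$, and all other links the area $A_{\min}$. We show that $R>1$.

Consider the following reference forces:

- each cell carries its forces at $(\beta^*,1)$;
- the links $(i,t_i)$ carry $\lambda^*$, and the other links carry nothing;
- the anchors carry $\varphi=\lambda^*\xi$.

These satisfy (6.4) with $\lambda=\lambda^*$. The corresponding frame forces have absolute sum at most $\lambda^*P$. So every bar outside the cells has a reference force $f_k$ with $|f_k|\le A_k\sigma(1)$. By (1.1), its energy at any elongation $D_k$ is at least $f_kD_k-|f_k|\ell_k$.

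Summed over these bars, virtual work gives $\sum f_kD_k=\lambda^*\sum z_i$ for every displacement. Also,
$$\sum|f_k|\ell_k\le\lambda^*\ell(M+n)+\lambda^*\rho P^2\le\varepsilon M.$$
For the cells, convexity gives $V(\beta_i,y_i)\ge V(\beta^*,1)+\lambda^*(y_i-1)$. Adding up, the equilibrium $u$ with $p^Tu=M$ satisfies
$$U(u)\ge M\,(V(\beta^*,1)-\varepsilon).$$

Next define $\bar u$ by $\beta_i=\beta^*$, $y_i=1-\tau$, $z_i=-Ct_i\beta^*$ and $\Delta=0$. Then $p^T\bar u=(1-\tau)M$. The frame and the links $(i,t_i)$ are unstrained. So are the anchors, because $\sum d_i=0$. Each cell has at most $2H$ other links, with elongations at most $2CH\beta^*$ in absolute value. By (6.3),
$$U(\bar u)\le M\,(V(\beta^*,1-\tau)+\varepsilon).$$
Since $\nabla U(u)=Rp$, convexity gives $U(\bar u)\ge U(u)-R\tau M$. Now (6.2) yields $R>1$.

*Case (N).* We show that $R<\kappa$ for any positive link areas, whether or not they respect the bounds. Suppose instead that $\kappa p$ has an equilibrium with $p^Tu\le M$. By (2.2), the total work is at most $\kappa M$.

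A frame bar has length at most $1/P$. If its elongation were at least $1/P$ in absolute value, its work would be at least $A_F\sigma(1)/P>M$. Hence $|E_q(\Delta)|\le1$ for all $q$.

Put $\xi=\varphi/\kappa$, and consider an index $i$ with $\operatorname{dist}(d_i^T\xi,T_i)\ge1/4$. We claim that cell $i$ and its links together do at least the work $(1+\gamma)\kappa$.

Suppose that they do less. Then $\Gamma(\beta_i,y_i)\le2$, so $|V_\beta(\beta_i,y_i)|\le\Phi$. By (6.4), some $t'\in T_i$ has $f_{it'}\ge\kappa/(2H+1)$, and
$$\Big|\sum_t(t-t')f_{it}\Big|=\Big|\kappa(d_i^T\xi-t')-\frac{V_\beta(\beta_i,y_i)}{C}\Big|\ge\frac\kappa8.$$
The sum has at most $2H$ nonzero terms, and $|t-t'|\le2H$. So there is a second index $t''\ne t'$ with $|f_{it''}|\ge\kappa/(32H^2)$.

Both links carry at least this force, and each does work at most $2\kappa$. Their elongations are therefore at most $64H^2$ in absolute value. Up to errors of at most 1, these elongations are $z_i+Ct'\beta_i$ and $z_i+Ct''\beta_i$. Subtracting gives
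$$C|\beta_i|\le128H^2+2,$$
so $|\beta_i|\le\gamma$. By (6.1), the cell alone does at least the work $(1+\gamma)\kappa$. This contradiction proves the claim.

By (N), the claim applies to at least $(1-\gamma/3)M$ indices. The total work is then at least $(1-\gamma/3)(1+\gamma)\kappa M>\kappa M$, which is impossible. This proves i).

*Minimum weight.* Run the construction with a rational $\kappa'\in(\theta,\kappa)$. Multiply the areas of all formerly fixed bars by one new variable $x_0\ge1/2$, and remove the upper bounds. Let $w_0$ be the weight of a cell.

In case (N), let $x\in\Omega(1)$. Dividing all areas by $x_0$ gives a design with $R\ge1/x_0$. By the above, $1/x_0<\kappa'$, and so $w(x)>Mw_0/\kappa'$.

In case (Y), the design already found, with $x_0=1$, weighs at most
$$Mw_0+(2H+2)MA\ell+A_F\rho P^2.$$
Here $A$ does not depend on $\ell$, and $A_F$ does not depend on $\rho$. Choosing the constant $\ell$ and the inverse polynomial $\rho$ small enough makes this weight less than $(\kappa/\kappa')Mw_0$. The minimum weights in the two cases then differ by more than the factor $1/\kappa$. This proves ii). ∎

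**Corollary 6.4**: For a bilinear law with rational $h\in[0,1)$, let $\theta=1-(1-\sqrt h)^2/4$. Unless P = NP, the factors $\theta$ and $1/\theta$ in corollary 4.2 are the exact thresholds for polynomial-time approximation of the two problems.

## 7. Conclusions

Within the class of laws considered, the convexity of symmetric and global displacement constraints extends from Hooke's law to power laws, and no further. For every other law, $\theta$ is exactly the fraction of the load that a convex model can guarantee. For one symmetric constraint, guaranteeing a larger fraction is NP-hard. A softening material loses at most a quarter of the load in the convex model, whereas a local minimum of the exact problem can be arbitrarily poor.

Some restrictions remain. Our examples use bars of very different lengths and impose no strain limits. NP-hardness has been proved for symmetric constraints only. The threshold for the weight uses linked variables, and we do not know its value when every bar is sized independently and has no upper bound. The corresponding constant for membrane elements is also open.
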